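# A Short Proof of the Balas–Bergthaller Theorem on Binding Benders Cuts, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Bergthaller studied the constraints of Benders's master problem that are binding at the linear programming optimum, assuming that the continuous columns have full row rank. Their main theorem identifies these constraints with objective rows of simplex tableaus. It also asserts that each is reached by $p$ minimum-ratio pivots, where $p$ is the number of basic discrete variables, and that none is redundant.

As printed in their report, the theorem is false. Irredundancy needs a nondegeneracy assumption, which their proof uses tacitly. The pivoting assertion fails even then, unless the ratio test is restricted to suitable columns. We prove the theorem with these two corrections and show by examples that neither can be omitted. The proof rests on one identity. For each binding constraint at a nondegenerate optimum, it exhibits a point that violates that inequality and no other.

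## 1. Introduction

Let the mixed integer program

$$(P)\qquad \min\{cx+gy \mid Ax+Dy=b,\ x\ge 0,\ 0\le y\le q,\ y\in\Omega\}$$

be given, where $\Omega\subset\mathbb R^n$ is finite and $A$ is $m\times r$, with columns $a_j$. As in [1], we assume throughout that $A$ has rank $m$. Write (LP) for the problem without the condition $y\in\Omega$, and put

$$U=\{u\in\mathbb R^m\mid uA\le c\},\qquad \ell_u(y)=(g-uD)y+ub .$$

Let $u^k$, $k\in S$, be the extreme points of $U$, and $v^k$, $k\in T$, its extreme directions. Benders [2] replaces (P) by the master problem

$$(P_1)\qquad \begin{aligned} &\min w_0\\ &w_0\ge \ell_{u^k}(y), && k\in S,\\ &0\ge v^k(b-Dy), && k\in T,\\ &0\le y\le q,\quad y\in\Omega . \end{aligned}$$

Its constraints are normally generated one at a time, at the price of an integer program each. McDaniel and Devine [8] proposed to start with those obtained by applying the method to (LP). This led Balas and Bergthaller [1] to study the set

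$$S(\bar y)=\{k\in S\mid \bar w_0=\ell_{u^k}(\bar y)\},$$

where $(\bar x,\bar y)$ is an optimal basic solution of (LP) and $\bar w_0=c\bar x+g\bar y$. Suppose that $p$ components of $y$ are basic. Theorem 2 of [1] makes three assertions about the constraints indexed by $S(\bar y)$:

- They are the objective rows of certain tableaus in which all of $y$ is nonbasic.
- Each is reached from the optimal tableau by $p$ pivots chosen by a minimum-ratio rule.
- None is implied by the other inequalities of $(P_1)$.

This statement cannot be proved literally. The third assertion can fail at a degenerate optimum (Examples 2 and 3). The second can fail even at a nondegenerate one, as can the bound $|S(\bar y)|\le 2^p$ deduced from it (Example 1). Theorem 1 below proves all three assertions in corrected form.

The main work in [1] lies in the third assertion, and the only earlier proof known to us is the one in the errata to that report. It supposes a constraint redundant and dualizes an auxiliary linear program over the remaining ones. From complementary slackness it derives a nonsingular linear system, whose solution contradicts extremality in $U$. It uses nondegeneracy when it takes every basic $y_i$ to lie strictly between its bounds, and when it takes $u^ka_j=c_j$ for all basic $x_j$ and all $k\in S(\bar y)$. Its auxiliary program leaves out the constraints indexed by $T$. As we recall it, the abstract of the journal version of [1] assumes nondegeneracy in $x$. We have not seen the text of that version, and our comments refer to the report.

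Our proof is direct. We raise $p$ nonbasic variables slightly and then lower $w_0$ slightly, which produces a point violating exactly one inequality. No auxiliary program or duality theorem is needed, and the constraints indexed by $T$ are covered in one line.

The ingredients are classical. Identity (1) below is the reduced-cost form of the objective. Perturbing a right-hand side to remove degeneracy goes back to Charnes [5], and it is a textbook fact that a nondegenerate optimal basis determines the dual optimum. The tableau description and the pivot rules are those of [1]. In related later work, Magnanti and Wong [7] select strong cuts among alternative dual optima. Conforti and Wolsey [6] and Brandenberg and Stursberg [4] generate facet-defining cuts by linear programming, and Ota, Fukasawa and Kazachkov [9] derive cuts from a basis cone by polarity. We use none of these later results.

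## 2. The Constraints Binding at the Linear Programming Optimum

Whenever $Ax+Dy=b$, every $u\in\mathbb R^m$ satisfies

$$(1)\qquad cx+gy=\ell_u(y)+(c-uA)x .$$

Let $B$ be a basis of $(A,D)$, and let $u$ be its multiplier vector, defined by requiring $uB$ to be the vector of basic costs. Then (1) is the objective row of the tableau of $B$. Its entry in the column of $x_j$ is $a_{0j}=ua_j-c_j$. In the row of a basic variable $y_i$, the entry $a_{ij}$ is the corresponding component of $B^{-1}a_j$. Deleting the $x$-terms from the objective row gives the *cut of the tableau*,

$$(2)\qquad w_0\ge \ell_u(y),$$

which is inequality (5) of [1]. Call a tableau *terminal* if all components of $y$ are nonbasic and $a_{0j}\le0$ for every $x_j$. The latter condition says that $u\in U$.

Fix an optimal tableau for $(\bar x,\bar y)$. In it, $a_{0j}\le 0$ for every $x_j$. Let $I_x$ and $I_y$ index its basic components of $x$ and $y$, so that $|I_y|=p$ and $|I_x|=m-p$. Put

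$$X=\{j\mid \bar x_j>0\}\subseteq I_x .$$

The optimum is *nondegenerate in $x$* if $X=I_x$. It is *nondegenerate* if, in addition, $0<\bar y_i<q_i$ for all $i\in I_y$.

The pivot rule of [1], given there by (3) and (4), is as follows. Choose a basic $y_i$ and a sign $\sigma=\pm1$, and exchange $y_i$ for a nonbasic $x_j$ attaining

$$(3)\qquad \theta=\min\left\{\frac{|a_{0j}|}{|a_{ij}|}\ \middle|\ \sigma a_{ij}>0\right\}.$$

The sign must be one for which this set is nonempty. We say that the rule is *restricted to $K$* if only the columns $j\in K$ take part in (3).

**Theorem 1.**

(a) *The constraints indexed by $S(\bar y)$ are exactly the cuts of the terminal tableaus in which all $x_j$, $j\in X$, are basic. Starting from the optimal tableau, rule (3) always reaches such a tableau in $p$ pivots.*

(b) *If the optimum is nondegenerate in $x$, each of these constraints is obtained from the optimal tableau by $p$ pivots of rule (3), restricted to a suitable set $K$ of $p$ columns.*

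(c) *If the optimum is nondegenerate in $x$, none of these constraints is implied by the other constraints indexed by $S$ and $T$. If the optimum is nondegenerate, none is implied by all the other inequalities of $(P_1)$, the bounds on $y$ included.*

**Proof.** Recall that $u\in U$ is an extreme point if and only if the columns $a_j$ with $ua_j=c_j$ span $\mathbb R^m$.

(a) By (1) at $(\bar x,\bar y)$, a point $u\in U$ has $\ell_u(\bar y)=\bar w_0$ if and only if $ua_j=c_j$ for all $j\in X$. The columns indexed by $X$ are independent. Hence $u\in U$ is one of the $u^k$, $k\in S(\bar y)$, if and only if

$$(4)\qquad ua_j=c_j\quad(j\in C)\qquad\text{for some basis } C\supseteq X \text{ of } A .$$

This is the first statement.

A pivot by rule (3) replaces $a_{0j}$ with $a_{0j}+\theta\sigma a_{ij}\le0$, and removes no $x_j$ from the basis. As long as some $y_i$ is basic, a pivot is available. Indeed, for any basis $C$ of $A$, the row of $y_i$ in the nonsingular matrix $B^{-1}A_C$ has a nonzero entry, and this entry lies in a nonbasic column. After $p$ pivots the tableau is therefore terminal, with $X$ still basic.

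For (b) and (c), fix $h\in S(\bar y)$, take $C$ as in (4) for $u=u^h$, and put $K=C\setminus I_x$. Since $I_x=X\subseteq C$, we have $|K|=p$.

(b) The nonzero entry just found lies in a nonbasic column of $C$, hence in $K$. So the restricted rule can be applied $p$ times, and it ends with the basis $I_x\cup K=C$.

(c) In the optimal tableau, raise each $x_j$, $j\in K$, from $0$ to $\varepsilon>0$, and leave the other nonbasic variables unchanged. Let $(x,y)$ be the resulting solution of $Ax+Dy=b$. For small $\varepsilon$ the variables indexed by $I_x$ stay positive, so $x$ is positive on $C$ and zero elsewhere. By (1),

$$cx+gy-\ell_{u^k}(y)=\sum_{j\in C}(c_j-u^ka_j)\,x_j\ \ge\ 0,\qquad k\in S .$$

Equality holds only if $u^ka_j=c_j$ for all $j\in C$. Since $C$ is a basis, it holds precisely for $k=h$.

Thus, if $w_0$ is slightly less than $cx+gy$, the point $(w_0,y)$ violates constraint $h$ and satisfies the finitely many others indexed by $S$. It satisfies those indexed by $T$ because $v^kA\le0$, whence $v^k(b-Dy)=v^kAx\le0$. Finally, only basic components of $y$ have moved. If the optimum is nondegenerate, they stay within their bounds for small $\varepsilon$. **Q.E.D.**

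The theorem yields a valid substitute for the bound $2^p$.

**Corollary 1.1.** *If the optimum is nondegenerate in $x$, then $|S(\bar y)|\le\binom{r-m+p}{p}$.*

**Proof.** The point $u^h$ is determined by $K$, which consists of $p$ of the $r-m+p$ nonbasic columns of $A$. **Q.E.D.**

In (b), the set $K$ depends on the constraint sought, and the intermediate multiplier vectors may lie outside $U$. The pivoting assertion of [1] can also be repaired in another way, by staying in $U$ and giving up the count of $p$ pivots.

**Remark 1.** *If the optimum is nondegenerate in $x$, each constraint indexed by $S(\bar y)$ is obtained by $p$ pivots of the unrestricted rule (3), followed by finitely many dual simplex pivots among the $x_j$, $j\notin I_x$.* The latter are the pivots of rule (9) in [1].

**Proof.** Take $h$ and $C$ as above, and let $x^*$ be the incidence vector of $C$. The program

$$\min\{cx\mid Ax=Ax^*,\ x_j\ge0\text{ for } j\notin I_x\}$$

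has optimal value $cx^*=u^hAx^*$. The terminal tableau reached in (a) supplies a dual feasible basis for it. With Bland's least-index rule [3], the dual simplex method applied to a feasible program reaches an optimal basis in finitely many pivots. Here the free variables never leave the basis. The final multiplier vector $u\in U$ satisfies $(c-uA)x^*=0$. Hence $ua_j=c_j$ on $C$, and $u=u^h$. **Q.E.D.**

## 3. Numerical Examples

These examples show that the corrections made in Theorem 1 cannot be omitted. They play no part in its proof.

**Example 1 (the unrestricted rule misses binding constraints).** For $r\ge3$, let (LP) be

$$\min\sum_{j=1}^r j^2x_j,\qquad \sum_{j=1}^r jx_j+y_1=1,\qquad -\sum_{j=1}^r x_j+y_2=1,$$

with $x\ge0$ and $0\le y_1,y_2\le2$. The unique optimum is $\bar x=0$, $\bar y=(1,1)$. It is nondegenerate, with $p=2$.

The basis $\{x_s,x_t\}$ has multipliers $u=(s+t,\,st)$, for which

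$$c_j-ua_j=(j-s)(j-t).$$

So $u\in U$ exactly when $s$ and $t$ are consecutive. The constraints indexed by $S$ are therefore

$$w_0\ge(2s+1)(1-y_1)+s(s+1)(1-y_2),\qquad s=1,\dots,r-1,$$

and all of them are binding.

In the optimal tableau, the ratios in (3) are $j$ in the row of $y_1$ and $j^2$ in the row of $y_2$. Each row has entries of one sign only. The first pivot must therefore bring in $x_1$. By Theorem 1(a), the second must then end at the basis $\{x_1,x_2\}$.

Thus the unrestricted rule reaches just one of the $r-1$ binding constraints, contrary to Theorem 2 of [1]. For $r\ge6$ we also have $|S(\bar y)|>2^p$, contrary to Corollary 2.1 of [1]. Since $r$ is arbitrary, no bound in terms of $p$ alone is possible.

**Example 2 (degeneracy in $x$).** Let (LP) be

$$\min\ x_1+x_2+x_3+x_4,\qquad x_1-x_2+y=1,\qquad x_3-x_4+2y=2,$$

with $x\ge0$ and $0\le y\le2$. The unique optimum is $\bar x=0$, $\bar y=1$, and every optimal basis contains one $x_j$ at level zero. Here $U=[-1,1]^2$, and the four binding constraints are

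$$w_0\ge\kappa(1-y),\qquad \kappa=\pm1,\ \pm3 .$$

Those with $\kappa=\pm1$ are convex combinations of those with $\kappa=\pm3$, so both conclusions of (c) fail. The conclusion of (b) fails too. The basic $x_j$ never leaves the basis, and $ua_j=c_j$ holds at only two of the four extreme points.

**Example 3 (a basic $y_i$ at its bound).** Let (LP) be

$$\min\ x_1+x_2,\qquad x_1-x_2+y=0,\qquad x\ge0,\quad 0\le y\le1 .$$

The basis $\{y\}$ is optimal and nondegenerate in $x$, but $\bar y=0$. The binding constraints are $w_0\ge y$ and $w_0\ge-y$. The second follows from the first together with $y\ge0$. So the last statement of (c) needs its additional hypothesis.

## References

[1] E. Balas and C. Bergthaller, "Benders's Method Revisited," Management Sciences Research Report No. 401, Carnegie-Mellon University, 1977, with errata. Journal version: *Journal of Computational and Applied Mathematics*, 9, 1983, 3–12.

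[2] J. F. Benders, "Partitioning Procedures for Solving Mixed-Variables Programming Problems," *Numerische Mathematik*, 4, 1962, 238–252.

[3] R. G. Bland, "New Finite Pivoting Rules for the Simplex Method," *Mathematics of Operations Research*, 2, 1977, 103–107.

[4] R. Brandenberg and P. Stursberg, "Refined Cut Selection for Benders Decomposition: Applied to Network Capacity Expansion Problems," *Mathematical Methods of Operations Research*, 94, 2021, 383–412. See also arXiv:1906.05583.

[5] A. Charnes, "Optimality and Degeneracy in Linear Programming," *Econometrica*, 20, 1952, 160–170.

[6] M. Conforti and L. A. Wolsey, "'Facet' Separation with One Linear Program," *Mathematical Programming*, 178, 2019, 361–380.

[7] T. L. Magnanti and R. T. Wong, "Accelerating Benders Decomposition: Algorithmic Enhancement and Model Selection Criteria," *Operations Research*, 29, 1981, 464–484.

[8] D. McDaniel and M. Devine, "A Modified Benders' Partitioning Algorithm for Mixed Integer Programming," *Management Science*, 24, 1977, 312–319.

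[9] M. J. Ota, R. Fukasawa and A. M. Kazachkov, "Approximating Value Functions via Corner Benders' Cuts," arXiv:2509.21758, 2025.
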